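\documentclass[11pt, oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[letterpaper,margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\Ball{\mathbb{B}}
\def\Wcal{\mathcal{W}}\def\Rcal{\mathcal{R}}\def\Xcal{\mathcal{X}}
\def\Fcal{\mathcal{F}}\def\Mcal{\mathcal{M}}\def\Kcal{\mathcal{K}}
\def\dist{\mathsf{d}}\def\im{\mathrm{i}}\def\mm{\mathbf{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\vol}{vol}

\title{\bf Covariate-Based Intensity Estimation with an Unobserved Gaussian Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

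\begin{abstract}
We consider a Cox process with intensity $\rho(Z(x))$, where $Z$ is a stationary Gaussian field, and ask what the points reveal about $\rho$ when $Z$ is not recorded. For Mat\'ern fields in dimension at least two, the law of the points determines every non-constant square-integrable $\rho$ up to reflection, together with the covariance. On a window of volume $n$, with known covariance, bounded $\beta$-smooth functions can be estimated at rate $(\log n)^{-\beta/2}$, and rescaled Gaussian priors give posteriors contracting at this rate. The rate is minimax over Gaussian Sobolev balls for the exponential covariance and all rougher Mat\'ern ones, and no Mat\'ern field allows a rate faster than $(\log n)^{-\beta}$. For bounded monotone $\rho$ and the same rough fields, the minimax rate is $\log\log n/\log n$, and is attained without knowing the covariance.
\end{abstract}

\bigskip
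\noindent\textbf{Keywords.} Cox process; identifiability; latent Gaussian field; minimax rate; posterior contraction

\tableofcontents

\section{Introduction}

A standard way to relate a point pattern to a random field $Z$ is to let the points be conditionally Poisson with intensity $\rho(Z(x))$. If $Z$ is observed along with the points on a window of volume $n$, the function $\rho$ can be estimated nonparametrically \cite{G08,GKR23}. Dolmeta and Giordano \cite{DG25} proved that, for Gaussian covariates, rescaled Gaussian priors recover a $\beta$-smooth $\rho$ at a polynomial rate, equal to $n^{-\beta/(2\beta+1)}$ for a single covariate. See \cite{DG26} for extensions.

The model is presented in \cite{DG25} as a nonparametric version of the log-Gaussian Cox process \cite{MSW98}. The two differ, however, in a second respect. In a log-Gaussian Cox process the field is \emph{latent}, and the exponential form of $\rho$ is postulated. This raises the question studied here: can $\rho$ still be learnt when the field is latent, and how much is lost by not seeing it? We are not aware of earlier results on this question.

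The closest work is of two kinds. The first concerns independent counts from a Poisson mixture, whose mixing law can be estimated only at logarithmic rates \cite{H97,MKVSH21}. The mixing law corresponds to the distribution of $\rho(Z(0))$, which does not determine a non-monotone $\rho$. The lower bounds do not transfer to our setting, because the dependence between nearby points carries further information. The second concerns the recovery of a function from its values along a hidden process. Gross \cite{G20} reconstructs functions on a torus, up to symmetries, from noiseless observations along a Brownian path. An et al.~\cite{AKLM22} estimate observation functions in state-space models by matching moments, and note that stationarity and symmetry obstruct identification by their criteria. See also \cite{A26} for polynomials of Gaussian vectors that have equal marginal laws but are distinguished by correlated copies.

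We show that the points alone identify both $\rho$, up to reflection, and a Mat\'ern covariance (Theorem \ref{Theo:Id}). The cost of hiding the field is that the polynomial rate becomes logarithmic. For rough fields we find the exact minimax rate, both under smoothness (Theorem \ref{Theo:Minimax}) and under monotonicity (Theorem \ref{Theo:Mono}). The prior of \cite{DG25} remains consistent without modification (Theorem \ref{Theo:Post}).

Our upper bound under smoothness is a Hermite analogue of signal recovery from the bispectrum, e.g.~\cite{BEK21}. Triples of points determine the even Hermite coefficients of $\rho$. They may miss the signs of the odd ones, which we read from the weak interaction between two distant triangles. For the lower bounds we reveal a dominating Poisson process and most of the field. The remaining data then split into independent percolation clusters, and on each cluster the phase of a fast oscillation of $\rho$ is almost invisible.

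\section{Identification and rates of estimation}

\subsection{Observation model}

Let $Z=(Z(x),\ x\in\R^D)$ be a continuous, centred, stationary Gaussian field with unit variance and covariance $K$. Write $\gamma$ for the standard normal law and $\Phi$ for its distribution function. For a non-negative $\rho\in L^2(\gamma)$, let $N$ be, conditionally on $Z$, a Poisson process with intensity $\rho(Z(x))$. We observe only the restriction $N^{(n)}$ of $N$ to
$$
\Wcal_n=\big[-\tfrac12n^{1/D},\tfrac12n^{1/D}\big]^D,
$$
and denote its law and expectation by $P^{(n)}_\rho$ and $E^{(n)}_\rho$. This is the model of \cite{DG25} with one covariate, now unobserved. We work on the original scale of the field, whereas \cite{DG25} uses $\Phi(Z)$.

Since $Z$ and $-Z$ have the same law, the data cannot separate $\rho$ from $\rho(-\,\cdot)$. We therefore use the loss
$$
\dist(\rho,\tilde\rho):=\min_{\varsigma=\pm1}\|\rho-\tilde\rho(\varsigma\,\cdot)\|_{L^2(\gamma)} .
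$$
Let $c_j=c_j(\rho)$, $j\ge0$, be the coefficients of $\rho$ in the orthonormal Hermite basis of $L^2(\gamma)$. For $\beta>0$, set
$$
|\rho|_\beta^2:=\sum_{j\ge1}j^\beta c_j^2,\qquad
\Rcal_\beta(B,L):=\{\rho:\ 0\le\rho\le B,\ |\rho|_\beta\le L\}.
$$
For integer $\beta$, the seminorm $|\rho|_\beta$ is equivalent to $\sum_{j=1}^\beta\|\rho^{(j)}\|_{L^2(\gamma)}$.

\subsection{Assumptions on the covariate}

\begin{condition}\label{Cond:Matern}
The covariance is of Mat\'ern type with smoothness $\nu>0$ and range $\ell>0$. That is, $K(x)=k(|x|)$ has Fourier transform $\hat K(\xi)\propto(\ell^{-2}+|\xi|^2)^{-\nu-D/2}$.
\end{condition}

The case $\nu=1/2$ is the exponential covariance $k(t)=e^{-t/\ell}$. For every $\nu$, the function $k$ is positive, strictly decreasing and Lipschitz away from the origin. Moreover, for some $c>0$,
\begin{equation}\label{Eq:Tail}
k(t)\sim c\,t^{\nu-1/2}e^{-t/\ell},\qquad t\to\infty .
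\end{equation}
These facts follow from the Bessel function formula for $k$, e.g.~\cite[Chapter 2]{S99}.

\subsection{Prior specification}

We use the prior of \cite{DG25}, without requiring its draws to be differentiable.

\begin{condition}\label{Cond:Prior}
For some $\beta>1/2$, $W$ is a centred Gaussian element of $C([0,1])$ whose reproducing kernel Hilbert space is $H^\beta([0,1])$, with equivalent norms. The prior $\Pi_n$ is the law of $\exp\big(n^{-1/(4\beta+2)}\,W\circ\Phi\big)$.
\end{condition}

The posterior $\Pi_n(\cdot|N^{(n)})$ is formed with the field integrated out. Its density with respect to $\Pi_n$ is proportional to
$$
p_\rho(N^{(n)}):=E_Z\Big[\prod_{x\in N^{(n)}}\rho(Z(x))\,\exp\Big(\int_{\Wcal_n}(1-\rho(Z(x)))\,dx\Big)\Big].
$$

\subsection{Main results}

The correlation functions of $N$ are
$$
M_\rho(x_1,\dots,x_p):=E\prod_{i=1}^p\rho(Z(x_i)).
$$
Let $\Xcal(T)$ be the set of configurations of three or six points that satisfy $|x_i|\le T$ for all $i$ and $K(x_i-x_l)\le1/10$ for all $i\ne l$.

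\begin{theorem}\label{Theo:Id}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] Let $\rho,\tilde\rho\in L^2(\gamma)$ be non-negative, with $\rho$ not almost everywhere constant. Let them act on Mat\'ern fields with parameters $(\nu,\ell)$ and $(\tilde\nu,\tilde\ell)$ respectively. If the two Cox processes on $\R^D$ have the same law, then $(\nu,\ell)=(\tilde\nu,\tilde\ell)$ and $\dist(\rho,\tilde\rho)=0$.
\item[(ii)] Assume Condition \ref{Cond:Matern} and fix $B>0$. There are $C\ge2$ and $\theta>0$ with the following property. Suppose that $f,g$ have $L^2(\gamma)$-norm at most $B$, and that $|M_f-M_g|\le\delta$ on $\Xcal(C\log(e/\delta))$ for some $\delta\in(0,1]$. Then, for some $\varsigma\in\{-1,1\}$,
\begin{equation}\label{Eq:Stab}
|c_j(f)-\varsigma^jc_j(g)|\le C^{j+1}\delta^\theta\qquad\text{for all }j\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) requires no continuity, monotonicity or genericity. It covers exponential, quadratic and step functions alike. In particular, within this model a log-Gaussian Cox process has no representation through a non-exponential link.

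In Theorems \ref{Theo:Minimax} and \ref{Theo:Post} the covariance is known. Infima are over all estimators based on $N^{(n)}$, and inequalities hold for large $n$ with constants independent of $n$.

\begin{theorem}\label{Theo:Minimax}
Assume Condition \ref{Cond:Matern} and let $\beta,B,L>0$.
\begin{enumerate}
\item[(i)] If $D\ge2$, there is an estimator $\hat\rho_n$, not depending on $\beta$ or $L$, such that
$$
\sup_{\rho\in\Rcal_\beta(B,L)}E^{(n)}_\rho\dist(\hat\rho_n,\rho)\lesssim(\log n)^{-\beta/2}.
$$
\item[(ii)] If $\nu\le1/2$, then
$$
\inf_{\hat\rho}\sup_{\rho\in\Rcal_\beta(B,L)}E^{(n)}_\rho\dist(\hat\rho,\rho)\gtrsim(\log n)^{-\beta/2}.
$$
\item[(iii)] For every $\nu>0$, the minimax risk in (ii) is $\gtrsim(\log n)^{-\beta}$. This bound also holds with $\Rcal_\beta(B,L)$ replaced by
$$
\big\{\exp(w\circ\Phi):\ \|w\|_{H^\beta([0,1])}+\|w\|_{C^\beta([0,1])}\le L\big\}.
$$
\end{enumerate}
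\end{theorem}

The last class consists of the ground truths considered in \cite{DG25}. Hiding the covariate thus rules out every polynomial rate for them. The lower bounds persist if further covariates, independent of $Z$, are observed, because $\rho$ can be chosen not to depend on those.

\begin{theorem}\label{Theo:Post}
Let $D\ge2$ and assume Conditions \ref{Cond:Matern} and \ref{Cond:Prior}. Let $\rho_0=\exp(w_0\circ\Phi)$ with $w_0\in H^\beta([0,1])$. Then, for all sufficiently large $C$,
$$
E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\ \dist(\rho,\rho_0)>C(\log n)^{-\beta/2}\,\Big|\,N^{(n)}\Big)\Big]\to0 .
$$
\end{theorem}

Link functions are usually taken to be increasing. This removes the reflection ambiguity, as well as the need for smoothness and for a known covariance. Let $\Mcal(B)$ be the set of non-decreasing functions $\R\to[0,B]$. For $\alpha,L>0$, let $\Kcal(\alpha,L)$ be the set of covariances with $K(0)=1$, $\|K\|_{L^1}\le L$ and $1-K(x)\le L|x|^\alpha$. Every Mat\'ern covariance lies in such a set.

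\begin{theorem}\label{Theo:Mono}
Let $D\ge1$. There is an estimator $\hat\rho_n$, depending only on $\alpha$ and $B$, such that
$$
\sup_{K\in\Kcal(\alpha,L)}\ \sup_{\rho\in\Mcal(B)}E^{(n)}_\rho\|\hat\rho_n-\rho\|_{L^1(\gamma)}\lesssim\frac{\log\log n}{\log n}.
$$
Conversely, if $K$ is known and satisfies Condition \ref{Cond:Matern} with $\nu\le1/2$, then
$$
\inf_{\hat\rho}\sup_{\rho\in\Mcal(B)}E^{(n)}_\rho\|\hat\rho-\rho\|_{L^1(\gamma)}\gtrsim\frac{\log\log n}{\log n}.
$$
\end{theorem}

This is the Wasserstein rate for a mixing law estimated from $n$ independent Poisson counts \cite{MKVSH21}. For rough fields, spatial dependence therefore makes a non-monotone $\rho$ identifiable, but does not improve the rate for a monotone one.

\section{Concluding discussion}

The link function of a latent Gaussian Cox process need not be postulated, since the points determine it. They do so very slowly. For the exponential covariance in the plane, halving the minimax error over $\Rcal_1(B,L)$ requires raising the volume of the window to a fixed power.

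Our rates are not sharp in two cases. For $\nu>1/2$, Theorem \ref{Theo:Minimax} only places the exponent of $\log n$ between $\beta/2$ and $\beta$. The proof of part (ii) uses a lower bound on the variance of integer combinations of field values, and that bound relies on roughness. The same gap remains for the class in part (iii), on which the perturbations used for part (ii) are not available. We therefore do not claim that Theorem \ref{Theo:Post} is optimal on that class.

For non-monotone $\rho$, we also leave open the case $D=1$, where triangles degenerate, and the rates under an unknown covariance. Finally, with $d$ hidden covariates sharing one covariance, the reflection is replaced by the group $O(d)$. We do not know whether correlation functions of bounded order then suffice for identification.

\section{Proofs}

Constants $c,C>0$ may change from line to line.

\subsection{Proof of Theorem \ref{Theo:Id}}

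Let $(G_1,\dots,G_p)$, $p\le6$, be a Gaussian vector with standard components and correlations $r=(r_{il})_{i<l}$. For a multi-index $\mm=(m_{il})_{i<l}$, put $m_{li}=m_{il}$ and $d_i=\sum_{l\ne i}m_{il}$. The Kibble--Slepian formula \cite{S72} states that
\begin{equation}\label{Eq:KS}
E\prod_{i=1}^pf(G_i)=\sum_\mm w_\mm\,r^\mm\prod_{i=1}^pc_{d_i}(f),
\qquad w_\mm:=\frac{\prod_i\sqrt{d_i!}}{\prod_{i<l}m_{il}!}.
\end{equation}
Since $w_\mm^2$ is a product of $p$ multinomial coefficients, $1\le w_\mm\le(p-1)^{|\mm|}$. The series is therefore holomorphic on the polydisc $\max|r_{il}|<1/5$. On smaller polydiscs, it and its derivatives are bounded in terms of $\|f\|_{L^2(\gamma)}$ only.

For polynomial $f$, \eqref{Eq:KS} is Wick's formula. It extends to $f\in L^2(\gamma)$ when $\max|r_{il}|<1/5$. Indeed, the correlation matrix then has spectrum in $(0,2)$, so the law of $G$ has a square-integrable density with respect to $\gamma^{\otimes p}$, and both sides are continuous in $f$.

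\paragraph{Proof of (ii).}
We may assume that $\delta$ is small, since otherwise \eqref{Eq:Stab} holds on enlarging $C$. Let $F^f(r)$ be the series \eqref{Eq:KS} for $p=3$. For $i=1,2,3$, let $A_i^f(r)$ be the same series with $c_{d_i}$ replaced by $\sqrt{d_i+1}\,c_{d_i+1}$ in the $i$th factor. These functions are holomorphic and bounded on the polydisc of radius $1/10$. Replacing $f$ by $f(-\,\cdot)$ leaves $F^f$ unchanged and changes the sign of $A_i^f$, because $d_1+d_2+d_3$ is even.

Consider two triangles with internal correlations $r$ and $r'$, and cross-correlations $\epsilon_{ii'}$. Expanding \eqref{Eq:KS} to first order in the latter gives
\begin{equation}\label{Eq:Six}
M_f=F^f(r)F^f(r')+\sum_{i,i'=1}^3\epsilon_{ii'}A^f_i(r)A^f_{i'}(r')+O\big(\max\epsilon_{ii'}^2\big),
\end{equation}
uniformly over correlations bounded by $1/10$.

\emph{Step 1: separating the nine products.} Work in a plane of $\R^D$. Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$, and define $s$ by $k(\sqrt3s)=1/20$. Let $I\subset(0,1/10)$ be a short closed interval centred at $1/20$. As $k$ is continuous and strictly decreasing, there are points $x_i(r)$, continuous in $r\in I^3$, such that
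$$
k(|x_i(r)-x_l(r)|)=r_{il},
$$
with $x_i(r)=su_i$ at the centre of $I^3$. In particular, $|F^f-F^g|\le\delta$ on $I^3$.

Define the matrix $V(r)$ by $V_{ai}(r)=\exp(\langle u_a,x_i(r)\rangle/\ell)$. At the centre of $I^3$, its diagonal entries are $e^{s/\ell}$ and its other entries are $e^{-s/(2\ell)}$, so it is invertible. After shrinking $I$, the inverse $V(r)^{-1}$ is bounded on $I^3$.

Let $O_a$ be the rotation of the plane taking $u_a$ to $u_1$. For $a,a'\in\{1,2,3\}$ and $r,r'\in I^3$, place the two triangles at $O_ax_i(r)$ and $Ru_1-O_{a'}x_{i'}(r')$. The distance between vertex $i$ of the first and vertex $i'$ of the second is
$$
R-\langle u_a,x_i(r)\rangle-\langle u_{a'},x_{i'}(r')\rangle+O(1/R).
$$
By \eqref{Eq:Tail}, the cross-correlations satisfy
$$
\epsilon^{aa'}_{ii'}/k(R)\to V_{ai}(r)V_{a'i'}(r'),\qquad R\to\infty,
$$
uniformly in $r,r'$. Hence the $9\times9$ matrix $(\epsilon^{aa'}_{ii'}/k(R))$ has a uniformly bounded inverse for large $R$.

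Choose $R$ with $k(R)=\sqrt\delta$. Then $R\lesssim\log(1/\delta)$, so all these configurations belong to $\Xcal(C\log(e/\delta))$. Subtracting \eqref{Eq:Six} for $f$ and $g$, dividing by $k(R)$ and inverting the matrix, we find
\begin{equation}\label{Eq:Products}
|A^f_1(r)A^f_1(r')-A^g_1(r)A^g_1(r')|\le\eta:=C\sqrt\delta,\qquad r,r'\in I^3 .
\end{equation}

\emph{Step 2: a global sign.} Put $S_\pm=A_1^f\pm A_1^g$. By \eqref{Eq:Products}, the numbers $S_-(r)S_+(r')$ and $S_+(r)S_-(r')$ have a sum of modulus at most $2\eta$. By \eqref{Eq:Products} on the diagonal, their product has modulus at most $\eta^2$. So one of them has modulus at most $\eta$, and both have modulus at most $3\eta$. Thus
$$
\sup_{I^3}|S_-|\cdot\sup_{I^3}|S_+|\le3\eta .
$$
After replacing $g$ by $g(-\,\cdot)$ if necessary, we have $|A_1^f-A_1^g|\le C\delta^{1/4}$ on $I^3$.

\emph{Step 3: Taylor coefficients.} We use the two-constants theorem \cite[Section 4.3]{R95}. It gives $\theta_0>0$, depending only on $I$, such that a holomorphic function bounded by $1$ on $\{|z|<1/10\}$ and by $t\le1$ on $I$ is bounded by $t^{\theta_0}$ on $\{|z|\le1/20\}$. Apply this in each of the three variables in turn, and then use Cauchy's estimates. The coefficients of $r^\mm$ in $F^f-F^g$ and in $A_1^f-A_1^g$ are then at most $C\,20^{|\mm|}\delta^{\theta_1}$ in modulus, with $\theta_1=\theta_0^3/4$.

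For even $j$, take $m_{12}=m_{13}=m_{23}=j/2$. The corresponding coefficient of $F^f$ is $w_\mm c_j(f)^3$. For odd $j$, take $m_{12}=m_{13}=(j-1)/2$ and $m_{23}=(j+1)/2$. The corresponding coefficient of $A_1^f$ is $\sqrt j\,w_\mm c_j(f)^3$. In both cases $w_\mm\ge1$ and $|\mm|\le3j/2$, whence
$$
|c_j(f)^3-c_j(g)^3|\le C^{j+1}\delta^{\theta_1}.
$$
The inequality $|a-b|^3\le4|a^3-b^3|$ for real $a,b$ now gives \eqref{Eq:Stab}.\qed

\paragraph{Proof of (i).}
For disjoint sets $Q_i$, the expectation of $\prod_iN(Q_i)$ is the integral of $M_\rho$ over $\prod_iQ_i$. By \eqref{Eq:KS}, $M_\rho$ is continuous on configurations of at most six points with correlations below $1/5$. So the correlation functions of the two models agree on all such configurations that are admissible for both covariances.

Let $j$ be the least positive index with $c_j(\rho)\ne0$, and let $f=\rho-c_0(\rho)$. The functions $M_f$ are determined by the functions $M_\rho$. For two points at distance $t\to\infty$, we have $M_f\sim c_j^2k(t)^j$.

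Now take the four corners of a square of side $t$. The non-zero terms in \eqref{Eq:KS} have all $d_i\ge j$, hence $|\mm|\ge2j$. Since $k(\sqrt2t)=o(k(t))$, the leading terms are those with $|\mm|=2j$ that use no diagonal. They have multiplicities $a,j-a,a,j-a$ around the square, for which $w_\mm=\binom ja^2$. Therefore
$$
M_f\sim c_j^4k(t)^{2j}\sum_{a=0}^j\binom ja^2=\binom{2j}j\big(c_j^2k(t)^j\big)^2 .
$$
The ratio of the four-point function to the squared two-point function thus tends to $\binom{2j}j$, which determines $j$.

The function $\tilde\rho$ is non-constant because its centred two-point function is positive, and so it has the same index $j$. Comparing the two-point functions shows that $k(t)/\tilde k(t)$ has a finite positive limit. By \eqref{Eq:Tail}, $(\nu,\ell)=(\tilde\nu,\tilde\ell)$. Finally, apply (ii) along a sequence $\delta\to0$ on which $\varsigma$ is constant.\qed

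\subsection{Proof of Theorem \ref{Theo:Minimax}(i)}

Let $T=(\log n)^2$, and write $\|\cdot\|_n$ for the supremum norm over $\Xcal(T)$.

\begin{lemma}\label{Lem:Conc}
Assume Condition \ref{Cond:Matern}. For all $B>0$ and $\tau\in(0,1)$, there are $\kappa>0$ and a statistic $\hat M$ such that, for large $n$,
$$
\sup_{0\le\rho\le B}P^{(n)}_\rho\big(\|\hat M-M_\rho\|_n>n^{-\kappa}\big)\le e^{-n^\tau}.
$$
\end{lemma}

\begin{proof}
Let $\kappa=(1-\tau)/(48D+4)$ and $h=n^{-2\kappa}$. Tile $\R^D$ by cubes of side $h$, and let $Q(x)$ be the cube containing $x$. Let $y_1,\dots,y_J$ be the points $y\in4T\Z^D$ with $y+[-2T,2T]^D\subset\Wcal_n$, so that $J\asymp n/T^D$. For $x\in\Xcal(T)$, set
$$
\hat M(x):=\frac1J\sum_{j=1}^J\prod_{i=1}^p\frac{\mathbf 1\{N(Q(x_i)+y_j)\ge1\}}{h^D}.
$$
Given $Z$, the summands are independent and lie in $[0,h^{-6D}]$. By Hoeffding's inequality, $\hat M(x)$ deviates from its conditional mean by more than $t$ with probability at most $2\exp(-2Jh^{12D}t^2)$.

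Since $|1-e^{-a}-a|\le a^2/2$ for $a\ge0$, the conditional mean is within $O(h^D)$ of the average, over $u\in\prod_iQ(x_i)$, of
$$
G_u:=\frac1J\sum_{j=1}^J\prod_{i=1}^p\rho(Z(u_i+y_j)).
$$
The correlations within $u$ are at most $1/9$ for large $n$. By \eqref{Eq:KS}, $EG_u=M_\rho(u)=M_\rho(x)+O(h)$.

Fix $u$. The covariance matrix of $(Z(u_i+y_j))_{i,j}$ has off-diagonal row sums at most $5/9+o(1)\le3/4$, so its spectrum lies in $[1/4,7/4]$. We may therefore write this vector as $Y+\xi/2$, where $\xi$ is standard Gaussian and $Y$ is an independent Gaussian vector whose covariance matrix has norm at most $3/2$.

Given $Y$, the summands of $G_u$ are bounded and independent. Moreover, $z\mapsto E\rho(z+\xi_1/2)$ is bounded by $B$ and is $2B$-Lipschitz. Hence $E[G_u|Y]$ is a $CJ^{-1/2}$-Lipschitz function of $Y$. Hoeffding's lemma and Gaussian concentration give
$$
Ee^{\lambda(G_u-EG_u)}\le e^{C\lambda^2/J},\qquad\lambda\in\R .
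$$
By Jensen's inequality, the same bound holds for the average over $u$.

Take $t=n^{-\kappa}/3$, and use a union bound over the $O((T/h)^{6D})$ tuples of cubes. The claim follows because $h=o(t)$ and $Jh^{12D}t^2\gtrsim n^{(1+\tau)/2}/T^D$.
\end{proof}

Apply the lemma with $\tau=1/2$. Let $\check\rho$ minimise $\|\hat M-M_\rho\|_n$, to within $n^{-\kappa}$, over a countable $L^2(\gamma)$-dense subset of $\{0\le\rho\le B\}$. With probability at least $1-e^{-\sqrt n}$, we have $\|M_{\check\rho}-M_\rho\|_n\le3n^{-\kappa}$.

Let $\hat\rho_n$ be the Hermite series of $\check\rho$ truncated at degree $m=\lfloor c\log n\rfloor$. On the above event, \eqref{Eq:Stab} gives
$$
\dist(\hat\rho_n,\rho)\le\sqrt{m+1}\,C^{m+1}(3n^{-\kappa})^\theta+L\,m^{-\beta/2}.
$$
If $c$ is small, the first term is a negative power of $n$. Off the event, the loss is at most $2B$.\qed

\subsection{Proof of Theorem \ref{Theo:Post}}

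We use an estimator to construct tests, as in \cite{GN11}, and combine it with logarithmic stability on a sieve supplied by the rescaling, as in \cite{AN19}. We first record that, for every $\beta>0$,
\begin{equation}\label{Eq:Embed}
\|u\circ\Phi\|_{L^2(\gamma)}+|u\circ\Phi|_\beta\lesssim\|u\|_{H^\beta([0,1])}.
\end{equation}
For integer $\beta$ this follows from the chain rule, because $\Phi$ has bounded derivatives and maps $\gamma$ to the uniform law. The general case follows by interpolation.

Let $\varepsilon_n=n^{-\beta/(2\beta+1)}$, and let $w=(\sqrt n\varepsilon_n)^{-1}W$ be the rescaled process. The small ball estimate of \cite{LL99} gives $-\log\Pr(\|W\|_\infty\le t)\lesssim t^{-2/(2\beta-1)}$ for small $t$. At $t=\sqrt n\varepsilon_n^2$, the right side equals $n\varepsilon_n^2$. The Cameron--Martin theorem and Borell's inequality \cite[Section 2.6]{GN16} then give the following two bounds, as in \cite[Section 4]{DG25}. First, for some $c_1>0$,
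$$
\Pr(\|w-w_0\|_\infty\le\varepsilon_n)\ge e^{-c_1n\varepsilon_n^2}.
$$
Second, for every $c_2>0$ there is $M$ such that $\Pr(w\notin\Fcal_n)\le e^{-c_2n\varepsilon_n^2}$, where
$$
\Fcal_n:=\{w_1+w_2:\ \|w_1\|_\infty\le\varepsilon_n,\ \|w_2\|_{H^\beta}\le M\}.
$$

Write $\rho=\exp(w\circ\Phi)$. If $\|w-w_0\|_\infty\le\varepsilon_n$, then the convexity of $(a,b)\mapsto a^2/b$ and the formula for the $\chi^2$-divergence between Poisson processes give
$$
E^{(n)}_{\rho_0}\frac{p_{\rho_0}}{p_\rho}\le E_Z\exp\Big(\int_{\Wcal_n}\frac{(\rho-\rho_0)^2}{\rho}(Z(x))\,dx\Big)\le e^{c_3n\varepsilon_n^2}.
$$
By Jensen's and Markov's inequalities, it follows that
\begin{equation}\label{Eq:Denom}
\int\frac{p_\rho}{p_{\rho_0}}\,d\Pi_n(\rho)\ge e^{-(c_1+c_3+1)n\varepsilon_n^2}
\end{equation}
with probability tending to one. Fix $c_2=c_1+c_3+2$, and the corresponding $M\ge\|w_0\|_{H^\beta}$.

Since $H^\beta([0,1])$ is a Banach algebra, \eqref{Eq:Embed} provides $B,L$ with the following property. For $w\in\Fcal_n$, the function $\rho$ is bounded by $B$ and lies within $C\varepsilon_n$, in supremum norm, of $\rho_2=\exp(w_2\circ\Phi)\in\Rcal_\beta(B,L)$. Also $\rho_0\in\Rcal_\beta(B,L)$. Apply Lemma \ref{Lem:Conc} with some $\tau>1/(2\beta+1)$, and define
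$$
\mathcal A_n:=\{\rho:\ w\in\Fcal_n,\ \|M_\rho-M_{\rho_0}\|_n>2n^{-\kappa}\}.
$$
The test $\mathbf 1\{\|\hat M-M_{\rho_0}\|_n>n^{-\kappa}\}$ has error probability at most $e^{-n^\tau}$ under $\rho_0$ and under every $\rho\in\mathcal A_n$. By \eqref{Eq:Denom} and Fubini's theorem, the expected posterior mass of $\mathcal A_n\cup\{w\notin\Fcal_n\}$ is at most
$$
o(1)+e^{(c_1+c_3+1)n\varepsilon_n^2}\big(e^{-n^\tau}+e^{-c_2n\varepsilon_n^2}\big)=o(1).
$$

For every remaining $\rho$, we have $\|M_{\rho_2}-M_{\rho_0}\|_n\le2n^{-\kappa}+C\varepsilon_n$. Use \eqref{Eq:Stab} for $j\le c\log n$, with $c$ small, and the bound on $|\cdot|_\beta$ for larger $j$. This gives $\dist(\rho_2,\rho_0)\lesssim(\log n)^{-\beta/2}$, and hence the same bound for $\dist(\rho,\rho_0)$.\qed

\subsection{Proof of Theorem \ref{Theo:Minimax}(ii) and (iii)}

All our lower bounds use two hypotheses $\rho_\pm=B(\pi_0\pm g)$, where $\pi_0\pm g$ are continuous with values in $[0,1]$. If $\TV(P^{(n)}_{\rho_+},P^{(n)}_{\rho_-})\to0$, then by Le Cam's two-point argument the minimax risk is at least a constant times the distance between $\rho_+$ and $\rho_-$.

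Let $\varphi$ be a bounded real function, supported in the ball $\Ball(0,b)$, such that $|\hat\varphi|^2\le\hat K$. For a white noise $\mathbb W$, put
$$
U(x)=\int\varphi(y-x)\,d\mathbb W(y).
$$
Then $Z$ has the finite-dimensional distributions of $Y+U$, for some Gaussian field $Y$ independent of $U$. Define
$$
\epsilon_m:=\sup\Big|E\prod_{i\in S}g(y_i+U(x_i))\prod_{i\notin S}\pi_i(y_i+U(x_i))\Big|.
$$
The supremum is over $x_1,\dots,x_m\in\R^D$, $y_1,\dots,y_m\in\R$, subsets $S\subset\{1,\dots,m\}$ of \emph{odd} cardinality, and choices $\pi_i\in\{\pi_0,1-\pi_0\}$.

The next lemma combines the thinning construction of Cox processes, e.g.~\cite{AMM09}, with a cluster argument in the spirit of disagreement percolation \cite{BM94}.

\begin{lemma}\label{Lem:Perc}
With $\lambda:=eB\vol\Ball(0,2b)$,
$$
\TV(P^{(n)}_{\rho_+},P^{(n)}_{\rho_-})\le eBn\sum_{m\ge1}\lambda^{m-1}\min(1,4^m\epsilon_m).
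$$
\end{lemma}

\begin{proof}
Let $X$ be an independent Poisson process on $\Wcal_n$ with intensity $B$. We generate $N^{(n)}$ by retaining each $x\in X$ with probability $(\pi_0\pm g)(Y(x)+U(x))$. Revealing $X$ and $(Y(x))_{x\in X}$ can only increase the total variation distance, and their joint law is the same under both hypotheses.

Join two points of $X$ when their distance is at most $2b$. The values of $U$ on distinct connected components are independent. So, given the revealed data, the retention patterns on distinct components are independent too. The total variation distance is therefore at most the expected sum of the conditional distances over components.

On a component with $m$ points, a given pattern has conditional probability
$$
E_U\prod_{i=1}^m(\pi_i\pm s_ig)(Y(x_i)+U(x_i)),
$$
where $(\pi_i,s_i)=(\pi_0,1)$ for retained points and $(\pi_i,s_i)=(1-\pi_0,-1)$ for the others. On expanding the product, the terms with an even number of factors $g$ cancel between the hypotheses. The two probabilities thus differ by at most $2^m\epsilon_m$. Summing over the $2^m$ patterns bounds the conditional distance by $4^m\epsilon_m$.

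Finally, every component contains a spanning tree. By Mecke's and Cayley's formulas, the expected number of components with $m$ points is at most
$$
\frac{B^m}{m!}\,m^{m-2}\,n\,(\vol\Ball(0,2b))^{m-1}\le eBn\lambda^{m-1}.\qedhere
$$
\end{proof}

\paragraph{Proof of (ii).}
For $b\le1$, let $\varphi=\sigma(\vol\Ball(0,b))^{-1/2}\mathbf 1_{\Ball(0,b)}$, so that $\Var U(x)=\sigma^2$. The classical decay of the Fourier transform of a ball gives
$$
|\hat\varphi(\xi)|^2\le C\sigma^2b^D(1+b|\xi|)^{-D-1}\le C\sigma^2b^{-1}(1+|\xi|)^{-D-1}.
$$
Since $\nu\le1/2$, we have $|\hat\varphi|^2\le\hat K$ when $\sigma^2=cb$ with $c$ small and independent of $b$.

Let $q_1,\dots,q_m$ be integers with odd sum. The function $\sum_iq_i\mathbf 1_{\Ball(x_i,b)}$ is integer-valued, so its square is at least its modulus. Hence, for \emph{all} locations $x_i$,
\begin{equation}\label{Eq:Integer}
\Var\Big(\sum_iq_iU(x_i)\Big)=\frac{\sigma^2}{\vol\Ball(0,b)}\int\Big(\sum_iq_i\mathbf 1_{\Ball(x_i,b)}\Big)^2\ge\sigma^2\Big|\sum_iq_i\Big|\ge\sigma^2 .
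\end{equation}

Fix $b$ so that $\lambda\le1/8$, and take $\pi_0=1/2$ and $g(z)=(a/2)\cos(\omega z)$ with $a\le1$. A product of cosines indexed by $S$ is an average of complex exponentials with signs $q_i=\pm1$, $i\in S$. As $|S|$ is odd, \eqref{Eq:Integer} gives $\epsilon_m\le e^{-\sigma^2\omega^2/2}$ for every $m$. With $\omega^2=4\sigma^{-2}\log n$, Lemma \ref{Lem:Perc} bounds the total variation distance by $O(1/n)$.

The squared Hermite coefficients of $\cos(\omega z)$ are at most $e^{-\omega^2}\omega^{2j}/j!$. The moments of the Poisson law then give $|\cos(\omega\,\cdot)|_\beta\lesssim\omega^\beta$. Thus $\rho_\pm\in\Rcal_\beta(B,L)$ for $a=c\,\omega^{-\beta}$ with $c$ small. Since $\rho_\pm$ are even,
$$
\dist(\rho_+,\rho_-)=aB\|\cos(\omega\,\cdot)\|_{L^2(\gamma)}\asymp(\log n)^{-\beta/2}.
$$
This proves (ii).\qed

\paragraph{Proof of (iii).}
Fix $b$ so that $\lambda\le1/8$. Let $\varphi$ be a non-zero, smooth, non-negative function supported in $\Ball(0,b)$. As $\hat\varphi$ decays faster than any power, we can scale $\varphi$ so that $|\hat\varphi|^2\le\hat K$. The function $\sum_{i\le m}t_i\varphi(\cdot-x_i)$ is supported on a set of volume $O(m)$. By the Cauchy--Schwarz inequality, for all real $t_i$,
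$$
\Var\Big(\sum_{i\le m}t_iU(x_i)\Big)\ge\frac cm\Big(\sum_{i\le m}t_i\Big)^2 .
$$

Take $\pi_0=1/2$ and $g=av/2$, where $v(z)=e^{-Az^2}\cos(\omega z)$ and $A=\lceil\beta\rceil$. We can write $v(z)=Ee^{\im(q\omega+\zeta)z}$, with a uniform sign $q$ and an independent $\zeta\sim N(0,2A)$. For odd $|S|\le m$ and independent copies $(q_i,\zeta_i)$, we have $|\sum_S(q_i\omega+\zeta_i)|\ge\omega/2$ outside an event of probability at most $2e^{-\omega^2/(16Am)}$. Hence $\epsilon_m\le3e^{-c\omega^2/m}$. Lemma \ref{Lem:Perc} bounds the total variation distance by
$$
Cn\sum_{m\ge1}2^{-m}e^{-c\omega^2/m}\lesssim ne^{-c'\omega},
$$
which tends to zero for $\omega=C\log n$ with $C$ large.

The $j$th derivative of $\Phi^{-1}$ at $\Phi(z)$ is $O((1+|z|)^{j-1}e^{jz^2/2})$. So for $0\le j\le A$ and $a\le1/2$, both $av\circ\Phi^{-1}$ and $\log(1\pm av\circ\Phi^{-1})$ have $C^j([0,1])$-norm $O(a\omega^j)$. By interpolation, their $H^\beta$- and $C^\beta$-norms are $O(a\omega^\beta)$.

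Let $a=c\,\omega^{-\beta}$ with $c$ small. Then $\rho_\pm\in\Rcal_\beta(B,L)$ by \eqref{Eq:Embed}, and for $B=2$ the pair also lies in the second class. As $v$ is even, $\dist(\rho_+,\rho_-)=aB\|v\|_{L^2(\gamma)}\asymp(\log n)^{-\beta}$.\qed

\subsection{Proof of Theorem \ref{Theo:Mono}}

\paragraph{Upper bound.}
We match moments and use polynomial approximation, following \cite{KV17}. We need two consequences of Gaussian interpolation, valid for $\rho\in\Mcal(B)$ and jointly Gaussian standard variables:
\begin{align}
\Big|\Cov\Big(\prod_{i\le j}\rho(G_i),\prod_{l\le j}\rho(G'_l)\Big)\Big|&\le\frac{B^{2j}}4\sum_{i,l}|EG_iG'_l|,\label{Eq:Cov}\\
E|\rho(G)-\rho(G')|&\le\frac B\pi\arccos(EGG').\label{Eq:Incr}
\end{align}
By approximation, we may take $\rho$ smooth. For \eqref{Eq:Cov}, multiply the cross-covariances $r_{il}=EG_iG_l'$ by $t\in[0,1]$, and differentiate the expected product in $t$. Since $\rho'\ge0$ has integral at most $B$, the $(i,l)$ term is bounded by
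$$
\frac{B^{2j}|r_{il}|}{2\pi\sqrt{1-t^2r_{il}^2}},
$$
whose integral over $t$ is at most $B^{2j}|r_{il}|/4$. For \eqref{Eq:Incr}, write $\rho$ as a constant plus a mixture of indicators of half-lines. The same interpolation shows that any threshold separates $G$ from $G'$ with probability at most $\pi^{-1}\int_{EGG'}^1(1-s^2)^{-1/2}ds$.

Take $J\asymp n/h^D$ disjoint cubes $Q\subset\Wcal_n$ of side $h=(\log n)^{-2/\alpha}$, and put $\Lambda_Q=h^{-D}\int_Q\rho(Z(x))\,dx$. Let $\mu_h$ and $\mu$ be the laws of $\Lambda_Q$ and of $\rho(Z(0))$. By \eqref{Eq:Incr}, their Wasserstein distance satisfies
$$
W_1(\mu_h,\mu)\lesssim h^{\alpha/2}=1/\log n .
$$
The $j$th moment $a_j$ of $\mu_h$ has the unbiased estimator
$$
\hat a_j:=\frac1{Jh^{Dj}}\sum_QN(Q)(N(Q)-1)\cdots(N(Q)-j+1).
$$
Once $Bh^D\le1$, we have $E[N(Q)^{2j}|Z]\le(2j)^{2j}$, so $\Var(\hat a_j|Z)\le J^{-1}(2j/h^D)^{2j}$. By \eqref{Eq:Cov}, the conditional mean $J^{-1}\sum_Q\Lambda_Q^j$ has variance at most $j^2B^{2j}L/(Jh^D)$. Therefore, for $m=\lfloor c\log n/\log\log n\rfloor$ with $c=c(\alpha,D)$ small,
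$$
\sum_{j\le m}E|\hat a_j-a_j|\le n^{-1/2}(\log n)^{Cm}\le n^{-1/3}.
$$

Let $\hat\mu$ be a probability measure on $[0,B]$ minimising $\sum_{j\le m}|\hat a_j-\int t^jd\hat\mu(t)|$. By Jackson's theorem, every $1$-Lipschitz function on $[0,B]$ vanishing at zero is within $C/m$ of a polynomial of degree $m$. This polynomial is bounded on $[0,B]$, so its coefficients are at most $C^m$. Kantorovich duality gives
$$
EW_1(\hat\mu,\mu_h)\le C/m+2C^mn^{-1/3}\lesssim1/m .
$$
Let $\hat\rho_n$ be the quantile function of $\hat\mu$ composed with $\Phi$. Since $\rho$ is almost everywhere the quantile function of $\mu$ composed with $\Phi$, we have $\|\hat\rho_n-\rho\|_{L^1(\gamma)}=W_1(\hat\mu,\mu)$. The upper bound follows.

\paragraph{Lower bound.}
We use Lemma \ref{Lem:Perc} with the ball kernel from \eqref{Eq:Integer}, now with a shrinking radius:
$$
b=(\log n)^{-1/2},\qquad\sigma^2=cb,\qquad\omega=\frac{16\log n}{\log\log n}.
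$$
Let $\psi(z)=(2\pi)^{-1}\int_{-1}^1(1-|\xi|)e^{\im\xi z}d\xi$ be the Fej\'er probability density. Define $\pi_0(z)=\int_{-\infty}^z\psi$ and
$$
g(z)=\frac12\sum_{q=\pm1}e^{\im q\omega z}\chi_q(z),\qquad
\chi_q(z)=\frac1{2\pi}\int_{-1}^1\frac{(1-|\xi|)\,e^{\im\xi z}}{\im(\xi+q\omega)}\,d\xi .
$$
Then $g'(z)=\psi(z)\cos(\omega z)$ and $g(\pm\infty)=0$. So $\pi_0\pm g$ are distribution functions, and $\rho_\pm\in\Mcal(B)$. Moreover, $g(z)=\omega^{-1}\psi(z)\sin(\omega z)+O(\omega^{-2})$ uniformly in $z$, whence $\|\rho_+-\rho_-\|_{L^1(\gamma)}\gtrsim1/\omega$.

The functions $\chi_{\pm1}$, $\pi_0$ and $1-\pi_0$ are entire, and have modulus at most $e^{|y|}$ at $z+\im y$. For the last two, this follows from $|\psi(z+\im y)|\le e^{|y|}/(2\pi)$. Write $\mathbf U=(U(x_i))_{i\le m}$, with covariance matrix $\Sigma$. Each expectation in the definition of $\epsilon_m$ is then an average of terms
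$$
E\big[e^{\im\omega q\cdot\mathbf U}H(\mathbf U)\big]=e^{-\omega^2q^\top\Sigma q/2}\,EH(\mathbf U+\im\omega\Sigma q),
$$
where $q\in\{-1,0,1\}^m$ has odd sum, and $H$ is entire with $|H(u+\im y)|\le e^{\|y\|_1}$. The equality is the analytic continuation of the Gaussian shift formula.

Put $s^2=q^\top\Sigma q$. By \eqref{Eq:Integer}, $s\ge\sigma$, and so the Cauchy--Schwarz inequality gives $\|\Sigma q\|_1\le m\sigma s\le ms^2$. For $m\le\omega/4$, each term therefore has modulus at most
$$
\exp\big(-s^2\omega(\omega/2-m)\big)\le e^{-\sigma^2\omega^2/4}.
$$
Splitting the sum in Lemma \ref{Lem:Perc} at $m=\omega/4$, we obtain
$$
\TV(P^{(n)}_{\rho_+},P^{(n)}_{\rho_-})\lesssim n\big(e^{-\sigma^2\omega^2/4}+\lambda^{\omega/4-1}\big).
$$
Here $\sigma^2\omega^2/\log n\to\infty$. Also $\lambda\asymp(\log n)^{-D/2}$, so that $\lambda^{\omega/4-1}=n^{-2D+o(1)}$. The right side tends to zero, which completes the proof.\qed

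\end{document}
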